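\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,upgreek}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{On testing the fit to the beta distribution with unknown support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the limit theorem of Ebner and Liebenberg for their test of the beta distribution to the four-parameter family, in which both endpoints are unknown. With maximum spacing estimation, we find the limit of the test process for shape parameters tending to any point of $(0,\infty]^2$. This covers unbounded densities, the critical shape $2$, and the gamma and normal limits. Estimating the support has no asymptotic effect if and only if both shapes are at most $2$. The ordinary parametric bootstrap has asymptotically exact level uniformly over shapes in $[\varepsilon,L_n]$ if and only if $L_n=o(\sqrt n)$. A slight enlargement of the fitted family removes the upper restriction altogether. The resulting test is consistent against every alternative except the gamma, reflected gamma and normal laws, which no test of uniform level can detect.
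\end{abstract}

\section{Introduction}\label{sec:intro}
Beta distributions are a standard model for quantities with a bounded range; see \cite[Chapter 25]{JKB}. Unless the data are proportions, that range is often unknown. For $\alpha,\beta>0$ and $a<b$, let $\mathcal B(\alpha,\beta,a,b)$ be the law with density
\[
\frac{(y-a)^{\alpha-1}(b-y)^{\beta-1}}{B(\alpha,\beta)(b-a)^{\alpha+\beta-1}},\qquad a<y<b,
\]
and let $\mathscr B_4$ be the family of all these laws. Given independent copies $Y_1,\dots,Y_n$ of a real random variable $Y$, we wish to test
\begin{equation}\label{eq:H0}
H_0:\ \PP^Y\in\mathscr B_4 .
\end{equation}

For known support, Ebner and Liebenberg \cite{EL} built an $L^2$-test on a conditional moment characterisation. Their main result, Theorem 2.1 of \cite{EL}, is a Gaussian limit for the test process along shapes converging in $(0,\infty)^2$, and it justifies the parametric bootstrap. They pose the case of unknown support as an open problem. The recent beta test in \cite{DO} also takes the support as given.

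The difficulty lies in estimation. An endpoint has infinite Fisher information if the adjacent shape is at most $2$, and the likelihood is unbounded \cite{Smith}. Remedies include maximum spacing estimation \cite{CA,Ran} and modified likelihoods \cite{HW}. The latter were shown in \cite{Wang} to attain the optimal rates in $\mathscr B_4$. The closest work on testing is that of Lockhart and Stephens \cite{LS} on the three-parameter Weibull law, which contains the idea that a threshold estimated faster than $n^{-1/2}$ may be treated as known. See also \cite{CS} for Moran's statistic. These results concern a fixed parameter, whereas the bootstrap needs a theorem for moving shapes that may cross the value $2$. Moreover, as a shape grows, an endpoint recedes to infinity and one approaches an embedded model in the sense of \cite{CI}. We know of no limit theorem for a test of \eqref{eq:H0} that deals with either phenomenon.

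We treat both in the coordinates of the Pearson system. For $\theta=(\mu,v,s,\kappa)$ in $\Theta=\{v>0,\ \kappa>-1\}$, put
\[
\tau_\theta(y)=v+s(y-\mu)-\kappa(y-\mu)^2,
\]
and let $J_\theta$ be the component of $\{\tau_\theta>0\}$ containing $\mu$. Let $P_\theta$ be the law on $J_\theta$ with density
\[
f_\theta(y)\propto\frac1{\tau_\theta(y)}\exp\Big(-\int_\mu^y\frac{z-\mu}{\tau_\theta(z)}\dd z\Big)
\]
and distribution function $F_\theta$. It has mean $\mu$ and variance $v/(1+\kappa)$. The function $g_\theta=\tau_\theta f_\theta$ vanishes at both ends of $J_\theta$ and has derivative $-(y-\mu)f_\theta$. This gives the classical identity (see \cite{NS})
\begin{equation}\label{eq:char}
\int_t^\infty(y-\mu)f_\theta(y)\dd y=g_\theta(t),\qquad t\in\R .
\end{equation}
The laws with $\kappa>0$ are exactly those in $\mathscr B_4$, with $\tau_\theta(y)=(y-a)(b-y)/(\alpha+\beta)$. For $(a,b)=(0,1)$, \eqref{eq:char} is the characterisation used in \cite{EL}.

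If $Y\sim P_\theta$, then $(Y-\mu)/\sqrt v$ has the standardised parameter $\theta^\circ=(0,1,s/\sqrt v,\kappa)$. For a beta law,
\[
\frac{s}{\sqrt v}=\frac{1/\alpha-1/\beta}{\sqrt{1/\alpha+1/\beta}},\qquad \kappa=\frac1{\alpha+\beta}.
\]
These formulae extend to a homeomorphism from $(0,\infty]^2$ onto $\R\times[0,\infty)$, and we use them to give a meaning to infinite shapes. One infinite shape gives a shifted gamma law or its reflection, and two give a normal law.

Let $I_1,\dots,I_{n+1}$ be the spacings, that is, the intervals into which the sample cuts $\R$. Fix a sequence $\delta_n\in[0,1)$ tending to $0$. The maximum spacing estimator $\hth=(\widehat\mu_n,\widehat v_n,\widehat s_n,\widehat\kappa_n)$ maximises
\[
S_n(\theta)=\sum_{i=1}^{n+1}\log P_\theta(I_i)\quad\text{over}\quad\Theta_n=\{\theta\in\Theta:\kappa\ge-\delta_n\}.
\]
The ordinary choice is $\delta_n=0$. We shall see that a choice such as $\delta_n=n^{-1/3}$ is preferable for large shapes. Among several maximisers we select by any measurable rule that commutes with increasing affine maps. With $\widehat X_j=(Y_j-\widehat\mu_n)/\sqrt{\widehat v_n}$, our test process and statistic are
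\begin{equation}\label{eq:Zn}
Z_n(t)=\sqrt n\Big(\frac1n\sum_{j=1}^n\widehat X_j\one\{\widehat X_j\ge t\}-g_{\hth^\circ}(t)\Big),\qquad
T_n=\int Z_n^2(t)f_{\hth^\circ}(t)\dd t .
\end{equation}
We also write $D_n=\|F_n-F_{\hth}\|_\infty$, where $F_n$ is the empirical distribution function. If $S_n$ has no finite maximum, we set $T_n=D_n=\infty$.

When $\widehat\kappa_n>0$, the statistic of \cite{EL}, evaluated at the fitted shapes and at the data rescaled by the fitted endpoints, equals
\[
T_n^{\rm EL}=\frac{(\widehat\alpha_n\widehat\beta_n)^{3/2}}{(\widehat\alpha_n+\widehat\beta_n)^{5/2}}\int_{J_{\hth^\circ}}Z_n^2(t)\dd t .
\]
Otherwise we set $T_n^{\rm EL}=\infty$. Our null results cover $T_n^{\rm EL}$ for bounded shapes. We use the weight in \eqref{eq:Zn} because the standardised support becomes infinitely long as the shapes grow.

Section \ref{sec:null} contains the limit theorem and determines the range of validity of the bootstrap. Section \ref{sec:cons} identifies the alternatives that are detected, with no convergence assumption on the estimator. Section \ref{sec:out} lists what remains open.

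\section{Asymptotics under the null hypothesis}\label{sec:null}
Consider a triangular array whose $n$th row $Y_1,\dots,Y_n$ is i.i.d.\ from $P_{\theta_n}$, where $\kappa_n\ge0$, and whose shapes satisfy
\[
(\alpha_n,\beta_n)\to(\alpha_0,\beta_0)\in(0,\infty]^2 .
\]
Location and scale are arbitrary. By invariance we may take $\theta_n=(0,1,s_n,\kappa_n)\to\theta_0=(0,1,s_0,\kappa_0)$. We abbreviate the subscript $\theta_0$ to $0$ and write $J_0=(a,b)$ and $\HH=L^2(P_0)$.

Two subspaces $\cS_0\subset\cS$ of $\HH$ describe the limits. They are given in the following table, and the case $\beta_0<\alpha_0=\infty$ is obtained by reflection.
\begin{center}
\begin{tabular}{lll}
\hline
shapes & basis of $\cS_0$ & additional basis functions of $\cS$\\
\hline
$\alpha_0,\beta_0<\infty$ & $1,\ \log(y-a),\ \log(b-y)$ & $(y-a)^{-1}$ if $\alpha_0>2$; \ $(b-y)^{-1}$ if $\beta_0>2$\\
$\alpha_0<\beta_0=\infty$ & $1,\ \log(y-a),\ y$ & $y^2$; \ $(y-a)^{-1}$ if $\alpha_0>2$\\
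$\alpha_0=\beta_0=\infty$ & $1,\ y,\ y^2$ & $y^3$; \ $y^4$\\
\hline
\end{tabular}
\end{center}
Let $\varphi$ be the vector of basis functions of $\cS$, and let $\psi(t)=\int_t^\infty y\varphi(y)\dd P_0(y)$. Denote by $Z_\cS$ the centred Gaussian process with covariance kernel
\begin{equation}\label{eq:K}
K_\cS(t,t')=\int_{\max(t,t')}^\infty y^2\dd P_0(y)-\psi(t)^\top\Big(\int\varphi\varphi^\top\dd P_0\Big)^{-1}\psi(t'),
\end{equation}
and define $Z_{\cS_0}$ in the same way. We write $z^\pm=\max(\pm z,0)$.

\begin{theorem}\label{thm:main}
Let $\rho_n=\sqrt n(\kappa_n+\delta_n)$. The estimator $\hth$ exists with probability tending to one, and $D_n=O_\PP(n^{-1/2})$. Moreover, the following hold in $\ell^\infty(\R)$.
\begin{enumerate}
\item[(a)] If $\rho_n\to\infty$, then $Z_n\cd Z_\cS$. This applies whenever $\alpha_0$ and $\beta_0$ are finite, and it applies to all shapes if $\sqrt n\delta_n\to\infty$.
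\item[(b)] If $\rho_n\to\rho<\infty$, then $Z_n\cd Z_\cS-(N+\rho/\sigma)^-\zeta$, where $N$ is standard normal and independent of $Z_\cS$. The constant $\sigma>0$ and the function $\zeta\in\HH\setminus\{0\}$ depend only on $(\alpha_0,\beta_0)$ and are given in \eqref{eq:zeta}.
\item[(c)] Suppose that $\kappa_n>0$ for all $n$. Let $Z_n^0$ be the process \eqref{eq:Zn} computed from the true endpoints and the maximum likelihood estimators of the shapes. Then $Z_n^0\cd Z_{\cS_0}$. Furthermore, $\|Z_n-Z_n^0\|_\infty\cp0$ if and only if $\max(\alpha_0,\beta_0)\le2$.
\end{enumerate}
\end{theorem}

For finite shapes, the first assertion of (c) is Theorem 2.1 of \cite{EL}, after rescaling and with the uniform norm in place of the $L^2$-norm. No condition is imposed on the side from which a shape approaches $2$, or on the speed.

The proof needs four lemmas and some notation. We write $P=P_{\theta_n}$, $P\phi=\int\phi\dd P$ and $\G_n=\sqrt n(\PP_n-P)$, where $\PP_n$ is the empirical measure. We also put
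\[
r_\theta=f_\theta/f_{\theta_n},\qquad h(\theta)^2=\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta_n}}\big)^2\dd y .
\]
Positive constants $c,C$ do not depend on $n$ or $\theta$. Unless stated otherwise, $n$ is large and $\theta$ is near $\theta_0$.

Let $E$ be the set of finite endpoints of $J_0$. Each $e\in E$ is a simple root of $\tau_0$, so it continues to an endpoint $e(\theta)$ of $J_\theta$ that is smooth in $\theta$. The shape at this endpoint is the smooth function
\[
\gamma_e(\theta)=\frac{\mu-e(\theta)}{\tau_\theta'(e(\theta))}.
\]
Call $e$ \emph{regular} if $\gamma_e(\theta_0)>2$ and \emph{singular} otherwise. For singular $e$, put $\lambda_e=\min(1,\frac34\gamma_e(\theta_0))$.

Near $\theta_0$ we use the smooth coordinates $(\mu,v,s,\kappa)$, $(\mu,v,e(\theta),\kappa)$ or $(\mu,a(\theta),b(\theta),\kappa)$, according as $E$ has $0$, $1$ or $2$ elements. Let $\vartheta$ consist of all coordinates other than the singular endpoints. Its last entry is $\kappa$. We write $\nabla$ for the derivative in $\vartheta$, and $\ell_\theta=\nabla\log f_\theta$.

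Finally, let $\LL=L^1(\R,(1+|y|)\dd y)$. For $y\in J_\theta$, put $w_\theta(y)=1$ if $y$ lies on a side of $0$ on which $J_0$ is bounded, and otherwise put
\[
w_\theta(y)=\frac{1+|y|}{\min\big(1,\ \min_{0\le z\le1}\tau_\theta(zy)\big)} .
\]

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[(i)] For all $\theta,\theta'\in\Theta$ such that $F_\theta$ and $F_{\theta'}$ are uniformly close enough to $F_0$, we have $|\theta-\theta'|\le C\|F_\theta-F_{\theta'}\|_\infty$. In particular, $|\theta-\theta_n|\le Ch(\theta)$ whenever $h(\theta)$ is small.
\item[(ii)] On $J_\theta$,
\begin{equation}\label{eq:dec}
\log f_\theta(y)=\sum_{e\in E}(\gamma_e(\theta)-1)\log|y-e(\theta)|+R_\theta(y),
\end{equation}
where $R_\theta$ is uniformly bounded near $E$ and $|\partial_y^i\partial_\theta^jR_\theta|\le Cw_\theta^8$ for $i\in\{0,1\}$ and $j\in\{1,2,3\}$. For every $m$, $P_\theta w_\theta^m$ is bounded on some neighbourhood of $\theta_0$.
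\item[(iii)] Fix $p>2$ with $p<\gamma_e(\theta_0)$ for all regular $e$. Then $P_\theta|\ell_\theta|^p\le C$. The map $\vartheta\mapsto f_\theta\in\LL$ is twice differentiable, its derivatives are continuous in $\theta$, and the first derivative is $\ell_\theta f_\theta$. We have $P_\theta\ell_\theta=0$, the matrix $\cI=P_0\ell_0\ell_0^\top=-P_0\nabla\ell_0$ is invertible, and $1$ and the entries of $\ell_0$ span $\cS$.
\item[(iv)] If $\theta$ and $\theta'$ differ only in a singular endpoint $e$, and by the amount $d$, then $\|f_\theta-f_{\theta'}\|_\LL\le Cd^{\lambda_e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:char},
\begin{equation}\label{eq:stein}
P_\theta(\tau_\theta\phi'+\mu\phi)=P_\theta(y\phi),\qquad \phi\in C_c^\infty(\R).
\end{equation}
These are linear equations for $\mu$ and the three coefficients of $\tau_\theta$. Suppose that a constant $m$ and a polynomial $Q$ of degree at most two satisfy $P_0(Q\phi'+m\phi)=0$ for all $\phi$. Then $Qf_0=mF_0+\text{const}$ almost everywhere on $\R$. As $Qf_0$ is integrable, $m=0$ and $Q=0$. Hence four suitable test functions give a system that is nonsingular at $F_0$. By partial integration, its coefficients are Lipschitz in $F_\theta$ for the uniform norm. So is its solution, for $F_\theta$ near $F_0$.

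(ii) Let $\widetilde f_\theta=f_\theta/f_\theta(0)$, so that
\begin{equation}\label{eq:logf}
\log\widetilde f_\theta(y)=-\int_0^y\frac{z-\mu+\tau_\theta'(z)}{\tau_\theta(z)}\dd z .
\end{equation}
The rational function $(\log\widetilde f_\theta)'$ has a simple pole with residue $\gamma_e(\theta)-1$ at $e(\theta)$. After removal of this pole it is jointly smooth up to that endpoint. On an unbounded side of $J_0$, the $\theta$-derivatives of the integrand of order at most three are bounded by $C(1+|z|)^7/\min(1,\tau_\theta(z))^4$. This proves \eqref{eq:dec} and its bounds for $\widetilde f_\theta$. It remains to prove the moment bound and to show that $\int\widetilde f_\theta\dd y$ is $C^3$ in $\theta$. On a bounded side, smoothness of the integral follows from the substitution $y=e(\theta)(1-z)$.

Suppose that the right side, say, is unbounded. Then $\kappa_0=0$ and $s_0\ge0$. Given $m$, we can therefore choose $y_0$ and a neighbourhood of $\theta_0$ on which $\tau_\theta\ge\frac12$ on $[0,y_0]$ and
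\[
y-\mu\ge m\Big(|\tau_\theta'(y)|+\frac{\tau_\theta(y)}{1+y}\Big),\qquad y\ge y_0 .
\]
Thus $(\log g_\theta)'=-(y-\mu)/\tau_\theta\le-m(\log w_\theta)'$ almost everywhere on $J_\theta\cap[y_0,\infty)$. Since $1/\tau_\theta\le w_\theta$, we get $\widetilde f_\theta\le C_mw_\theta^{1-m}$ for $y>0$. Hence $\widetilde f_\theta$ and its first three $\theta$-derivatives are bounded by any prescribed power of $1/w_\theta$. Extended by zero outside $J_\theta$, the function $1/w_\theta(y)$ is locally Lipschitz in $\theta$ and at most $1/(1+y)$. So $\widetilde f_\theta(y)$, extended by zero, is $C^3$ in $\theta$ for every $y>0$, with integrable majorants. Both remaining claims follow.

(iii) By \eqref{eq:dec}, $\ell_\theta$ and $\nabla\ell_\theta$ grow at most like $|y-e(\theta)|^{-1}$ and $|y-e(\theta)|^{-2}$ at a regular endpoint. They grow at most logarithmically at a singular endpoint, and they are $O(w_\theta^8)$ elsewhere. Hence $P_\theta(|\ell_\theta|^p+|\nabla\ell_\theta|^{p/2})\le C$.

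For almost every $y$, the functions $f_\theta(y)$ and $\ell_\theta(y)f_\theta(y)$ are absolutely continuous along a segment in $\vartheta$. On unbounded sides this was shown in (ii). At a regular endpoint it holds because $(x^+)^{\gamma-2}$ is absolutely continuous for $\gamma>2$. The derivatives are $\ell_\theta f_\theta$ and $(\nabla\ell_\theta+\ell_\theta\ell_\theta^\top)f_\theta$. They are continuous in $\theta$ as elements of $\LL$, by the moment bounds, H\"older's inequality and the theorems of Scheff\'e and Vitali. Fubini's theorem now gives differentiability in $\LL$, and differentiating $\int f_\theta\dd y=1$ gives the two identities.

If $\cI$ were singular, then $F_\theta$ would have zero derivative at $\theta_0$ in some direction, contrary to (i). By \eqref{eq:logf}, each entry of $\partial_y\ell_0$ is a polynomial of degree at most three divided by $\tau_0^2$. By \eqref{eq:dec}, it has at most a simple pole at a singular endpoint. Partial fractions show that the entries of $\ell_0$ lie in $\cS$. Together with $1$ they span $\cS$, because $\dim\cS=1+\dim\vartheta$.

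(iv) Let $e$ be the left endpoint. On $y>0$, the argument for (iii) also applies to the coordinate $e$ and gives a contribution $O(d)$. On $y<0$, $f_\theta$ is $((y-e(\theta))^+)^{\gamma-1}$ times a smooth factor, where $\gamma=\gamma_e(\theta)$. Changing the factor and the exponent costs $O(d)$. Translating the power by $d$ costs $O(d+d^\gamma)$, because $x^{\gamma-1}$ is monotone on $x>0$.
\end{proof}

For a function $\phi$ on an interval $J$, let $\|\phi\|_J$ be the sum of $\sup_J|\phi|$ and the total variation of $\phi$ on $J$. For any points $\xi_i\in\overline I_i$, comparing $\xi_i$ with the right end of $I_i$ gives
\begin{equation}\label{eq:tel}
\Big|\sum_{i:\,\overline I_i\subset J}\phi(\xi_i)-n\PP_n(\one_J\phi)\Big|\le\|\phi\|_J .
\end{equation}
This inequality converts spacings into likelihoods. We combine it with two standard devices of likelihood theory, namely averaging with the true density and dyadic peeling; see \cite[Sections 3.2 and 3.4]{VW}. Consistency of spacing estimators under monotonicity assumptions was studied in \cite{SH}.

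\begin{lemma}\label{lem:global}
With probability tending to one, every $\theta\in\Theta$ with $S_n(\theta)\ge S_n(\theta_n)$ satisfies $|\theta-\theta_n|\le n^{-1/5}$, and $\hth$ exists.
\end{lemma}

\begin{proof}
Each spacing satisfies $\PP(P(I_i)\le t)\le nt$. So we may assume that $P(I_i)\ge n^{-3}$ for all $i$, and then $P_\theta(I_i)/P(I_i)\le n^3$. If $S_n(\theta)>-\infty$, the sample lies in $J_\theta$, and for $2\le i\le n$ this ratio equals $r_\theta(\xi_i)$ for some $\xi_i\in\overline I_i$.

By \eqref{eq:logf}, $(\log r_\theta)'$ is a polynomial of degree at most three divided by $\tau_\theta\tau_{\theta_n}$. Thus $r_\theta$ has at most four monotone pieces on $J_\theta\cap J_{\theta_n}$, and it vanishes on the rest of $J_{\theta_n}$. Therefore
\[
\phi_\theta=\log\frac{1+\min(r_\theta,n^3)}2\quad\text{satisfies}\quad\|\phi_\theta\|_{J_{\theta_n}}\le C\log n\quad\text{for all }\theta\in\Theta .
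\]
From $\log z\le2(\sqrt z-1)$ we get
\[
P\phi_\theta\le-\int\Big(\sqrt{(f_\theta+f_{\theta_n})/2}-\sqrt{f_{\theta_n}}\Big)^2\dd y\le-h(\theta)^2/16 .
\]
Now use $\log z\le2\log\frac{1+z}2$, then \eqref{eq:tel}, and then partial integration:
\[
S_n(\theta)-S_n(\theta_n)\le2n\PP_n\phi_\theta+C\log n\le-\frac{nh(\theta)^2}8+C\big(1+n\|F_n-F_{\theta_n}\|_\infty\big)\log n .
\]
Hence $h^2=O_\PP(n^{-1/2}\log n)$ uniformly on $\{S_n\ge S_n(\theta_n)\}$, and Lemma \ref{lem:model}(i) gives the first claim. The second follows because $\theta_n\in\Theta_n$ and $\exp S_n$ is continuous near $\theta_0$.
\end{proof}

For $e\in E$, write $x_e(y)=|y-e(\theta_n)|$. Let $u_e=u_e(\theta)$ be the displacement of $e(\theta)$ from $e(\theta_n)$, counted positive inwards. On $J_\theta\cap J_{\theta_n}$ we have $|y-e(\theta)|=x_e-u_e$, so
\begin{equation}\label{eq:llr}
\begin{split}
\log r_\theta&=\sum_{e\in E}(\gamma_e(\theta)-1)\log(1-u_e/x_e)+\Lambda_\theta,\\
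\Lambda_\theta&=\sum_{e\in E}(\gamma_e(\theta)-\gamma_e(\theta_n))\log x_e+R_\theta-R_{\theta_n}.
\end{split}
\end{equation}
When dealing with a single endpoint we drop the index $e$ and put $\gamma_n=\gamma_e(\theta_n)$ and $\gamma_0=\gamma_e(\theta_0)$. By \eqref{eq:dec}, the density of $x$ under $P$ lies between $cx^{\gamma_n-1}$ and $Cx^{\gamma_n-1}$ on a fixed interval $(0,x_0]$. The next lemma measures displacements by one modulus, which works on both sides of the shape $2$.

\begin{lemma}\label{lem:omega}
Let $\omega(d)^2=P\min(1,d/x)^2$. There is $d_0>0$ such that
\[
\int_0^d\frac{\omega(t)}t\dd t\le C\omega(d)\quad\text{for }d\le d_0 .
\]
Moreover, $c|u|^{\gamma_n}\le\omega(|u|)^2\le Ch(\theta)^2$.
\end{lemma}

\begin{proof}
We have $\omega(d)^2=P(x\le d)+d^2P(x^{-2};x>d)$. For $d\le d_0=x_0/2$,
\[
d\,(\omega^2)'(d)=2d^2P(x^{-2};x>d)\ge\tfrac12P(d<x\le2d)\ge cP(x\le d).
\]
So $\omega(d)/d\le C\omega'(d)$, which gives the first claim. The lower bound in the second claim follows from $\omega(d)^2\ge P(x\le d)$.

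For the upper bound, put $d=|u|$ and $h=h(\theta)$. If $u>0$, then $h^2\ge P(\R\setminus J_\theta)\ge cd^{\gamma_n}$. If $u<0$, then $h^2\ge P_\theta(\R\setminus J_{\theta_n})\ge cd^{\gamma_e(\theta)}$. By Lemma \ref{lem:model}(i), $\gamma_n/\gamma_e(\theta)=1+O(h)$, and $h^{O(h)}$ is bounded. So in both cases $d^{\gamma_n}\le Ch^2$. If $\gamma_0<2$, then $\omega(d)^2\le Cd^{\gamma_n}$ and we are done.

If $\gamma_0\ge2$, then $\gamma_e(\theta)-1\ge\frac12$. For $2d\le x\le x_0$ we have $|\log(1-u/x)|\ge d/(2x)$, so \eqref{eq:llr} gives
\[
\frac d{4x}\le\min(1,|\log r_\theta|)+Ch(1+|\log x|)\le3|\sqrt{r_\theta}-1|+Ch(1+|\log x|).
\]
Taking norms in $L^2(P)$ yields $d^2P(x^{-2};2d\le x\le x_0)\le Ch^2$. The regions $x<2d$ and $x>x_0$ contribute at most $C(d^{\gamma_n}+d^2)\le Ch^2$ to $\omega(d)^2$.
\end{proof}

\begin{lemma}\label{lem:local}
We have $h(\hth)=O_\PP(n^{-1/2})$, and $|u_e(\hth)|^{\lambda_e}=o_\PP(n^{-1/2})$ for each singular $e$. Furthermore, $\Delta_n=\sqrt n(\widehat\vartheta_n-\vartheta_n)$ is $O_\PP(1)$ and
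\begin{equation}\label{eq:score}
n^{-1/2}\nabla S_n(\hth)=\G_n\ell_{\theta_n}-\cI\Delta_n+o_\PP(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: trimming.} Fix $M\ge1$, and put
\[
A=\big[F_{\theta_n}^{-1}(M/n),\,F_{\theta_n}^{-1}(1-M/n)\big],\qquad\underline x_e=\min_Ax_e .
\]
Then $\underline x_e^{\gamma_e(\theta_n)}$ is of exact order $M/n$, and $P(x_e\le\underline x_e/2)\ge cM/n$ with $c$ independent of $M$. So, with probability at least $1-2\exp(-cM)$, there is for each $e\in E$ an observation with $x_e\le\underline x_e/2$. As $M$ is arbitrary, it suffices to prove the lemma on this event, with constants that may depend on $M$. The sample lies in $J_{\hth}$, so by Lemma \ref{lem:global} we may assume that $\hth$ belongs to the convex set
\[
U_n=\{\theta:\ |\theta-\theta_n|\le n^{-1/5},\ u_e(\theta)\le\underline x_e/2\text{ for all }e\in E\}.
\]

Put $w=w_{\theta_n}$ and $W=w^8+\sum_e|\log x_e|$. Every moment of $W$ under $P$ is bounded for large $n$. Since $w$ is monotone on each side of $0$, we have $(M/n)\max_Aw^m\le Pw^m$ for every $m$. Hence $\max_AW$ and the length of $A$ are $n^{o(1)}$. For $\theta\in U_n$ we have $|\tau_\theta-\tau_{\theta_n}|\le Cn^{-1/5}(1+|y|)^2$. It follows that $A\subset J_\theta$ and that
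\begin{equation}\label{eq:onA}
w_\theta\le2w,\qquad x_e-u_e\ge(x_e+|u_e|)/3\qquad\text{on }A .
\end{equation}

Call $I_i$ \emph{inner} if $\overline I_i\subset A$, and \emph{outer} otherwise. The number of observations outside $A$ has mean $2M$. So the outer spacings are among the first and last $O_\PP(1)$ spacings, and
\begin{equation}\label{eq:outer}
\max_{\rm outer}\frac1{nP(I_i)}=O_\PP(1).
\end{equation}

\emph{Step 2: the rate.} Write $\eta=\sqrt n\,h(\theta)$. All bounds in this step are uniform in $\theta\in U_n$. First, $\log z\le2(\sqrt z-1)$ gives
\begin{equation}\label{eq:drift}
nP(\one_A\log r_\theta)\le2n\big(P\sqrt{r_\theta}-P(A)\big)=-\eta^2+4M .
\end{equation}
The first three $\theta$-derivatives of $\Lambda_\theta$ are bounded on $A$ by $CW$. Expand to second order at $\theta_n$ and apply Chebyshev's inequality to the coefficients. This gives
\begin{equation}\label{eq:smooth}
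\sqrt n|\G_n(\one_A\Lambda_\theta)|\le O_\PP(1)\big(\sqrt n|\theta-\theta_n|+n|\theta-\theta_n|^3\big)\le O_\PP(1)\big(\eta+n^{-1/5}\eta^2\big).
\end{equation}

For an endpoint term we use $\log(1-u/x)=-\int_0^u(x-t)^{-1}\dd t$. It shows that $|\G_n(\one_A\log(1-u/x))|\le V(|u|)$, where
\[
V(d)=\int_{-d}^{\min(d,\,\underline x/2)}\Big|\G_n\frac{\one_A}{x-t}\Big|\dd t
\]
is nondecreasing in $d$. By \eqref{eq:onA}, the integrand has expectation at most $3\omega(|t|)/|t|$. So $\E V(d)\le C\omega(d)$ by Lemma \ref{lem:omega}. For $k\ge1$, let $d_k$ be the largest $d\le d_0$ with $\sqrt n\,\omega(d)\le2^k$. Then $\sum_k2^{-3k/2}\sqrt n\,V(d_k)$ has bounded expectation. Take the least $k$ with $|u|\le d_k$. Since $\sqrt n\,\omega(|u|)\le C\eta$, we have $2^k\le C(1+\eta)$, and therefore
\begin{equation}\label{eq:end}
\sqrt n\,|\G_n(\one_A\log(1-u/x))|\le O_\PP(1)(1+\eta)^{3/2}.
\end{equation}

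Next, $\|\Lambda_\theta\|_A\le n^{-1/5+o(1)}$, and Lemma \ref{lem:omega} gives $(|u|/\underline x)^{\gamma_n}\le C\eta^2$. As $\log(1-u/x)$ is monotone, it follows that $\|\log r_\theta\|_A\le C\log(2+\eta)$. By \eqref{eq:tel}, the inner spacings thus contribute at most $n\PP_n(\one_A\log r_\theta)+C\log(2+\eta)$ to $S_n(\theta)-S_n(\theta_n)$.

For the outer spacings, use $\sqrt{P_\theta(I_i)}\le\sqrt{P(I_i)}+h(\theta)$ and \eqref{eq:outer}. They show that the positive parts of the outer terms add up to at most $O_\PP(1)\log(2+\eta)$. Together with \eqref{eq:drift}--\eqref{eq:end}, this gives
\[
S_n(\theta)-S_n(\theta_n)\le-\eta^2+O_\PP(1)\big((1+\eta)^{3/2}+n^{-1/5}\eta^2\big)-\sum_{\rm outer}\Big(\log\frac{P_\theta(I_i)}{P(I_i)}\Big)^- .
\]
The left side is nonnegative at $\hth$. Hence both $\eta$ and the last sum are $O_\PP(1)$ there. In particular, $\Delta_n=O_\PP(1)$ and
\begin{equation}\label{eq:outer2}
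\max_{\rm outer}\frac1{nP_{\hth}(I_i)}=O_\PP(1).
\end{equation}

Let $e$ be singular and $\widehat u=u_e(\hth)$. If $\gamma_0<2$, then $|\widehat u|^{\gamma_n}=O_\PP(1/n)$ and $\lambda_e>\gamma_0/2$, which proves the claim about $\widehat u$. If $\gamma_0=2$, then $\lambda_e=1$. For fixed $t<x_0$ and $d\le t$,
\[
\frac{\omega(d)^2}{d^2}\ge c\int_t^{x_0}x^{\gamma_n-3}\dd x\longrightarrow c\log(x_0/t).
\]
Since $t$ is arbitrary and $\omega(|\widehat u|)=O_\PP(n^{-1/2})$, we get $\widehat u=o_\PP(n^{-1/2})$.

\emph{Step 3: the score.} By Lemma \ref{lem:model}(iii),
\[
\nabla S_n(\hth)=\sum_iP_{\hth}(\ell_{\hth}\one_{I_i})/P_{\hth}(I_i).
\]
By H\"older's inequality and \eqref{eq:outer2}, the outer terms add up to $O_\PP(n^{1/p})$. On $A$ we have
\begin{equation}\label{eq:ell}
\ell_\theta=\sum_{e\in E}\nabla\gamma_e(\theta)\log(x_e-u_e)-\sum_{e\ \rm regular}(\gamma_e(\theta)-1)\frac{\nabla u_e}{x_e-u_e}+\nabla R_\theta .
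\end{equation}
So each entry of $\ell_\theta$ has $\|\cdot\|_A$-norm at most $n^{o(1)}+C\sum_{\rm regular}1/\underline x_e=O(n^{1/p})$, uniformly on $U_n$. Applying the mean value theorem and \eqref{eq:tel} to each entry, we obtain
\[
n^{-1/2}\nabla S_n(\hth)=\sqrt n\,\PP_n(\one_A\ell_{\hth})+o_\PP(1).
\]

Let $\overline\theta_n\in U_n$ be $\hth$ with the singular endpoints reset to their true values. Since $|\log(1-z)|\le C|z|^{\lambda_e}$ for $z\le\frac12$, formula \eqref{eq:ell} gives on $A$
\[
|\ell_{\hth}-\ell_{\overline\theta_n}|\le C\sum_{e\ \rm singular}|u_e(\hth)|^{\lambda_e}\Big(x_e^{-\lambda_e}+W+\sum_{e'\ \rm regular}x_{e'}^{-1}\Big).
\]
The bracket has bounded mean, because $\lambda_e<\gamma_e(\theta_0)$. By Step 2 we may therefore replace $\hth$ by $\overline\theta_n$ at the cost of $o_\PP(1)$.

On $A$, the matrices $\nabla\ell_\theta$ with $\theta\in U_n$ are dominated by $C(W+\sum_{\rm regular}x_e^{-2})$, which has bounded moments of order $p/2>1$. They converge to $\nabla\ell_0$ uniformly on compact subsets of $J_0$. Truncation to such a subset and the law of large numbers give $\sup_{U_n}|\PP_n(\one_A\nabla\ell_\theta)+\cI|\cp0$. Hence
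\[
\sqrt n\,\PP_n(\one_A\ell_{\overline\theta_n})=\sqrt n\,\PP_n(\one_A\ell_{\theta_n})-\cI\Delta_n+o_\PP(1).
\]
Finally, $P\ell_{\theta_n}=0$ and $\sqrt nP(\one_{\R\setminus A}|\ell_{\theta_n}|)\le Cn^{1/p-1/2}\to0$. This proves \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Passing to subsequences, we may assume that $\rho_n\to\rho\in[0,\infty]$. Let $k_t(y)=y\one\{y\ge t\}$, and let $\mathbf e$ be the last unit vector in $\vartheta$-space. Define
\begin{equation}\label{eq:zeta}
\sigma^2=\mathbf e^\top\cI^{-1}\mathbf e,\qquad\chi=\sigma^{-1}\mathbf e^\top\cI^{-1}\ell_0,\qquad\zeta(t)=P_0(k_t\chi).
\end{equation}
Then $\chi$ is a centred unit vector of $\cS$. Since $\zeta'(t)=-t\chi(t)f_0(t)$ on $J_0$, we have $\zeta\ne0$ in $\HH$.

Because $\hth$ maximises $S_n$ subject to $\kappa\ge-\delta_n$, we have $n^{-1/2}\nabla S_n(\hth)=-\nu_n\mathbf e$, where $\nu_n\ge0$ and $\nu_n(\widehat\kappa_n+\delta_n)=0$. By \eqref{eq:score},
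\[
\Delta_n=\cI^{-1}(\G_n\ell_{\theta_n}+\nu_n\mathbf e)+o_\PP(1).
\]
With $N_n=\sigma^{-1}\mathbf e^\top\cI^{-1}\G_n\ell_{\theta_n}$, the last coordinate reads
\[
\sqrt n(\widehat\kappa_n+\delta_n)-\sigma^2\nu_n=\rho_n+\sigma N_n+o_\PP(1).
\]
The left side is a difference of two nonnegative numbers with product zero. Thus
\begin{equation}\label{eq:kkt}
\sqrt n(\widehat\kappa_n+\delta_n)=(\rho_n+\sigma N_n)^++o_\PP(1),\qquad\sigma\nu_n=(N_n+\rho_n/\sigma)^-+o_\PP(1).
\end{equation}

Lemma \ref{lem:local} and Lemma \ref{lem:model}(iii),(iv) give $\|\sqrt n(f_{\hth}-f_{\theta_n})-\Delta_n^\top\ell_0f_0\|_\LL\cp0$. So, uniformly over $k$ in $\mathcal F=\{k_t,\one_{[t,\infty)}:t\in\R\}$,
\begin{equation}\label{eq:rep}
\sqrt n(\PP_n-P_{\hth})k=\G_nk-P_0(k\ell_0)^\top\cI^{-1}\G_n\ell_{\theta_n}-\sigma\nu_nP_0(k\chi)+o_\PP(1).
\end{equation}
The class $\mathcal F$ is a VC-subgraph class. Its envelope $1+|y|$ has bounded third moments under $P$, and its covariances converge uniformly to those under $P_0$. Under these conditions $\G_n$ converges in $\ell^\infty(\mathcal F)$ to the $P_0$-Brownian bridge $\G$ \cite[Section 2.8.3]{VW}. By Lyapunov's theorem, this holds jointly with $\G_n\ell_{\theta_n}\cd\G\ell_0$. Hence \eqref{eq:rep} converges to
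\[
\G(k-\Pi_\cS k)-(N+\rho/\sigma)^-P_0(k\chi),\qquad N=\G\chi,
\]
where $\Pi_\cS$ is the orthogonal projection of $\HH$ onto $\cS$. The first term is independent of $N$, since $\chi\in\cS$. For $k=k_t$ it has the covariance kernel \eqref{eq:K}. Taking indicators for $k$ gives $D_n=O_\PP(n^{-1/2})$.

By \eqref{eq:char},
\[
Z_n(t)=\widehat v_n^{-1/2}\sqrt n(\PP_n-P_{\hth})\big(k_{t'}-\widehat\mu_n\one_{[t',\infty)}\big),\qquad t'=\widehat\mu_n+\widehat v_n^{1/2}t .
\]
We have $(\widehat\mu_n,\widehat v_n)\cp(0,1)$, and the limit paths are continuous on $[-\infty,\infty]$. This proves (a) and (b).

For (c), parametrise the beta laws on $J_{\theta_n}$ by their mean $\mu$ and by the factor $z$ in $\tau_\theta=z\tau_{\theta_n}$. The parameter $\theta$ is smooth in $(\mu,z,\theta_n)$. For $(\mu,z)$ near $(0,1)$, all $u_e$ vanish and $w_\theta\le2w_{\theta_n}$ on the whole support. So the first three derivatives of $\log f_\theta$ in $(\mu,z)$ are bounded by $CW$ on the whole support. The two scores converge to the centred primitives of $1/\tau_0$ and $y/\tau_0$. These are linearly independent and, together with $1$, span $\cS_0$. Cram\'er's conditions thus hold uniformly in $n$, and Taylor's formula gives a root of the likelihood equations with the usual linear representation. This root is the maximum likelihood estimator, since the log-likelihood is strictly concave in $(\alpha,\beta)$.

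We obtain \eqref{eq:rep} with these two scores and with $\nu_n=0$. So $Z_n^0$ converges to $t\mapsto\G(k_t-\Pi_{\cS_0}k_t)$, jointly with $Z_n$. If $\max(\alpha_0,\beta_0)\le2$, then $\cS=\cS_0$ and $\rho=\infty$, and the two limits coincide. Otherwise $\cS\neq\cS_0$, and on $\{N>0\}$ the limits differ by $\G((\Pi_\cS-\Pi_{\cS_0})k_t)$. This is a nondegenerate normal variable for some $t$, because the $k_t$ span a dense subspace of $\HH$.
\end{proof}

Since $f_{\hth^\circ}\cp f_0$ in $L^1$, the continuous mapping theorem yields the limits of the statistics.

\begin{corollary}\label{cor:T}
If $\rho_n\to\rho\in[0,\infty]$, then $T_n\cd\|Z_\cS-(N+\rho/\sigma)^-\zeta\|_\HH^2$. If $\alpha_0$ and $\beta_0$ are finite, then
\[
T_n^{\rm EL}\cd\frac{(\alpha_0\beta_0)^{3/2}}{(\alpha_0+\beta_0)^{5/2}}\int_{J_0}Z_\cS^2(t)\dd t .
\]
For $\max(\alpha_0,\beta_0)\le2$, this is the limit law found in \cite{EL} for known support.
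\end{corollary}

The limits depend on the shapes, so we calibrate by a parametric bootstrap, as in \cite{Henze,EL}. Fix a level $\upalpha\in(0,1)$ and a sequence $B=B_n\to\infty$.
\begin{enumerate}
\item[(1)] Compute $\hth$, $T_n$ and $D_n$. Reject $H_0$ at once if $\hth$ does not exist or if $D_n>n^{-1/3}$.
\item[(2)] Draw $B$ samples of size $n$ from $P_{\theta_n^*}$, where $\theta_n^*=(0,1,\widehat s_n/\sqrt{\widehat v_n},\widehat\kappa_n^+)$.
\item[(3)] For each of them, refit over $\Theta_n$ and evaluate the statistic. Let $c_{n,B}^*$ be the empirical $(1-\upalpha)$-quantile of the $B$ values.
\item[(4)] Reject $H_0$ if $T_n>c_{n,B}^*$.
\end{enumerate}
The check in step (1) guards against alternatives under which the fit degenerates. Let $\pi_n(\alpha,\beta)$ be the rejection probability at the shapes $(\alpha,\beta)$. It does not depend on location or scale. For fixed $\varepsilon>0$ and $L\in[\varepsilon,\infty]$, put
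\[
\mathcal E_n(L)=\sup\big\{|\pi_n(\alpha,\beta)-\upalpha|:\ \varepsilon\le\alpha,\beta\le L\big\}.
\]

\begin{theorem}\label{thm:boot}
\begin{enumerate}
\item[(a)] If $\sqrt n\delta_n\to\infty$, then $\mathcal E_n(\infty)\to0$.
\item[(b)] Let $\delta_n=0$. Then $\mathcal E_n(L_n)\to0$ if and only if $L_n=o(\sqrt n)$. If $(\alpha_n,\beta_n)$ converges in $(0,\infty]^2$ and $(\alpha_n+\beta_n)/\sqrt n\to\infty$, then $\lim\pi_n(\alpha_n,\beta_n)>\upalpha$.
\item[(c)] If $T_n^{\rm EL}$ is used in place of $T_n$, then $\mathcal E_n(L)\to0$ for every finite $L$ and every choice of $\delta_n$.
\end{enumerate}
\end{theorem}

It is well known that the bootstrap can fail near a boundary of the parameter space \cite{Andrews}. We analyse it through local limit laws, following Beran \cite{Beran}; see \cite{Tuv} for a recent account concerning likelihood ratio tests.

\begin{proof}
Fix $\theta_0$ and put $p_x(z)=\PP(\|Z_\cS-z\zeta\|_\HH^2\le x)$. For $t\in J_0\setminus\{0\}$, the function $k_t$ has a jump and is not in $\cS$. So $Z_\cS$ is a nonzero Gaussian element of $\HH$. Its Karhunen--Lo\`eve expansion shows that $p_x(z)$ is continuous in $x$, and that $p_x(0)$ is strictly increasing in $x\ge0$. The limit distribution function of $T_n$,
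\[
H_\rho(x)=\E\,p_x\big((N+\rho/\sigma)^-\big),
\]
is therefore continuous and strictly increasing on $[0,\infty)$. Let $q(\rho)$ be its $(1-\upalpha)$-quantile.

Let $\theta_n\to\theta_0$ and $\rho_n\to\rho$, and assume that $\rho=\infty$ or that $\delta_n=0$. By Theorem \ref{thm:main}, step (1) rejects with probability tending to zero. We have $\theta_n^*\cp\theta_0$. By \eqref{eq:kkt}, $\sqrt n(\widehat\kappa_n^++\delta_n)$ converges in law to $\rho^*=(\rho+\sigma N)^+$, jointly with $T_n$.

Corollary \ref{cor:T} holds along every deterministic sequence. So, on a Skorokhod representation, the distribution function of the statistic under $P_{\theta_n^*}$ converges uniformly to $H_{\rho^*}$. Its empirical version differs from it by $O_\PP(B^{-1/2})$. Thus
\[
(T_n,c_{n,B}^*)\cd(T,q(\rho^*)),\qquad T=\|Z_\cS-(N+\rho/\sigma)^-\zeta\|_\HH^2 .
\]
Given $N$, the law of $T$ is continuous. Hence
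\begin{equation}\label{eq:pi}
\pi_n(\alpha_n,\beta_n)\to\pi(\rho):=\PP(T>q(\rho^*)).
\end{equation}
Clearly $\pi(\infty)=\upalpha$. Since $[\varepsilon,\infty]^2$ is compact, a subsequence argument proves (a) and the sufficiency in (b). It also proves (c), with the second limit of Corollary \ref{cor:T} in place of the first.

Now let $\delta_n=0$ and $x>0$. By Anderson's inequality \cite{And}, the centred Gaussian measure of a ball does not increase as its centre moves away from the origin along a ray. So $p_x(z)$ is nonincreasing in $z\ge0$. It is not constant, because $p_x(0)>0$ and $p_x(z)\to0$ as $z\to\infty$. Therefore $H_\rho(x)$ is strictly increasing in $\rho$, and $q$ is strictly decreasing. At $\rho=0$ this gives
\[
\pi(0)-\upalpha=\PP\big(q(\sigma N^+)<T\le q(0)\big)=\PP\big(N>0,\ q(\sigma N)<\|Z_\cS\|_\HH^2\le q(0)\big)>0,
\]
which is the last assertion of (b).

For the necessity in (b), take $\alpha_0=\beta_0=\infty$. We have $\pi(\rho)=\E\,\Psi(N+\rho/\sigma)$ with the bounded function $\Psi(z)=1-p_{q(\sigma z^+)}(z^-)$. So $\pi$ is real analytic. As $\pi(0)\ne\upalpha$, there are arbitrarily large $\rho$ with $\pi(\rho)\ne\upalpha$. If $L_n\ge c\sqrt n$ along a subsequence, choose such a $\rho\ge1/(2c)$ and put $\alpha_n=\beta_n=\sqrt n/(2\rho)$. By \eqref{eq:pi}, $\mathcal E_n(L_n)$ does not tend to zero.
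\end{proof}

\section{Consistency against alternatives}\label{sec:cons}
Now let $Y_1,Y_2,\dots$ be i.i.d.\ with an arbitrary distribution function $F$ on $\R$. We assume neither moments nor continuity. The consistency theorem of \cite{EL} requires the estimated shapes to converge in $(0,\infty)^2$. Our test needs no such condition. Part (b) below shows that, as long as the standardised fit stays bounded, the power does not depend on step (1). Let $\overline{\mathscr B}_4=\{P_\theta:\kappa\ge0\}$. This family consists of the beta, shifted gamma, reflected gamma and normal laws.

\begin{theorem}\label{thm:cons}
\begin{enumerate}
\item[(a)] If $F\notin\overline{\mathscr B}_4$, the test rejects with probability tending to one.
\item[(b)] Suppose in addition that $\hth$ exists with probability tending to one and that $\hth^\circ=O_\PP(1)$. Then $n/T_n=O_\PP(1)$ and $c_{n,B}^*=O_\PP(1)$, so steps (2)--(4) alone are consistent.
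\item[(c)] If $F\in\overline{\mathscr B}_4\setminus\mathscr B_4$, then for every $n$ the power of any test at $F$ is at most its size over $\mathscr B_4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We claim that $\liminf_n\inf_{\theta\in\Theta_n}\|F-F_\theta\|_\infty>0$. Otherwise there are $\theta_k$ with $\|F_{\theta_k}-F\|_\infty\to0$ and $\liminf\kappa_k\ge0$. In particular, $F$ is continuous. Divide the vector $(1,\mu_k,\tau_{\theta_k})\in\R^5$ by its norm and pass to a subsequential limit $(\lambda,m,Q)\ne0$. The polynomial $Q$ is concave, and the measure $Q\dd F$ is nonnegative. By \eqref{eq:stein},
\[
\int(Q\phi'+m\phi-\lambda y\phi)\dd F=0,\qquad\phi\in C_c^\infty(\R).
\]
If $\lambda=0$, then $Q\dd F=(mF+m')\dd y$ for a constant $m'$. Concavity gives $Q(y)\le C(1+|y|)$, so the nonnegative function $(mF+m')/(1+|y|)$ is integrable. This forces $m=m'=0$. As $F$ is continuous, also $Q=0$, which is a contradiction.

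Hence $\lambda>0$, and along the subsequence $\theta_k$ converges to a point $\theta$ with $v\ge0$ and $\kappa\ge0$. If $v=0$, the variances $v_k/(1+\kappa_k)$ tend to zero and $F$ is degenerate, which is impossible. So $v>0$ and $F=F_\theta\in\overline{\mathscr B}_4$, contrary to the assumption. This proves the claim. By the Glivenko--Cantelli theorem, $D_n$ exceeds a positive constant with probability tending to one, and (a) follows.

(b) By Corollary \ref{cor:T} and a subsequence argument, the null laws of $T_n$ are asymptotically tight, uniformly over compact sets of standardised parameters. Hence $c_{n,B}^*=O_\PP(1)$.

In view of the proof of (a), it remains to show that $D_n\to0$ along any sequence of samples of growing size for which $\hth^\circ$ converges, to $\theta_0$ say, and $T_n/n\to0$. We have $\kappa_0\ge0$, and $f_{\hth^\circ}\to f_0$ locally uniformly on $J_0$. So, along a subsequence, $Z_n(t)/\sqrt n\to0$ for almost all $t\in J_0$. Let $\widehat P_n$ be the empirical law of the $\widehat X_j$. Taking differences and using \eqref{eq:char}, we get
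\[
\int_{[t,t')}y\dd\widehat P_n(y)\to\int_t^{t'}y\dd P_0(y)\qquad\text{for almost all }t<t'\text{ in }J_0 .
\]
Thus $\widehat P_n\to P_0$ vaguely on $J_0\setminus\{0\}$. This set has $P_0$-measure one, so the convergence is weak, and $D_n\to0$ by P\'olya's theorem.

(c) By Lemma \ref{lem:model}(iii), a law with $\kappa=0$ is the limit in total variation of beta laws as $\kappa\downarrow0$. For fixed $n$, the same holds for the $n$-fold products.
\end{proof}

\section{Comments and Outlook}\label{sec:out}
The form of the limit in Theorem \ref{thm:main}(a) is the familiar one for efficient estimators in regular models \cite{Durbin}: the bridge is projected off the scores. Here only the square integrable scores appear. As a shape decreases to $2$, the normalised endpoint score concentrates at the endpoint and becomes asymptotically orthogonal to every $k_t$. This explains why the bootstrap remains valid although the dimension of $\cS$ jumps. When both shapes are at most $2$, the equivalence in Theorem \ref{thm:main}(c) carries over to contiguous alternatives, so ignorance of the support costs no local power. The representation \eqref{eq:rep} includes indicators, and therefore also gives the limit of the estimated empirical process $\sqrt n(F_n-F_{\hth})$ under \eqref{eq:H0}.

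Three questions remain open. First, our results do not cover shapes that tend to zero with $n$, which is why $\varepsilon$ appears in Theorem \ref{thm:boot}. Second, we have not proved a rate of convergence. The logarithm in Step 2 of Lemma \ref{lem:local} suggests that the Gaussian approximation is slow near the shape $2$. Third, the results are asymptotic and we report no simulations. The finite-sample choice of $\delta_n$ and a comparison of power with other statistics call for a numerical study.

\end{document}
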